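\documentclass[12pt]{article}
\usepackage[a4paper, total={6.5in, 9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\p}{\mathbb{P}}
\newcommand*{\N}{\mathbb{N}}
\newcommand*{\Srel}{S_{\rm rel}}

\title{Relevant change points among randomly placed irrelevant ones: honest detection and the exact minimax risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change in the mean of a functional time series is called relevant if its sup-norm exceeds a threshold $\Delta$. The threshold is meant to screen out small disturbances, such as a slipping sensor. Existing guarantees for multiple relevant changes, however, require that all these disturbances be found first, and one overlooked change can drive the probability of a false alarm to one. We ask what irrelevant changes cost when their number and sizes are unknown and the changes occur at random times.

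Suppose that $m$ changes, $K$ of them large, fall at independent uniform positions among $n$ curves, and that no jump has a size between $\Delta$ and $\Delta+\rho$. For Gaussian errors with maximal variance $\sigma^2$, with $1\ll K\ll m$ and $Km\le n^{1-\gamma}$, the minimax probability of failing to recover the relevant changes converges to $1-e^{-\lambda}$, where $\lambda=\lim 4\sigma^2Km\log K/(n\rho^2)$. We also give a procedure which calibrates its window on the other time points of the series and reports the resolution $\hat\rho$ that it can certify. It keeps its level without assumptions of minimal spacing, minimal jump size, stationarity or mixing. Without knowing $K$ or $m$, it attains the optimal resolution up to a factor arbitrarily close to one.
\end{abstract}

\section{Introduction}\label{sec1}

The joint angles of a runner, recorded stride by stride, form a long functional time series. Its mean changes when the runner tires, and it also changes a little whenever a sensor slips or a pedestrian has to be avoided. To separate the two causes, \cite{bbd} proposed to report only the \emph{relevant} change points, at which the mean function jumps by more than $\Delta>0$ in the sup-norm. Their method first estimates all change points. It then measures each jump on the two adjacent segments and compares the result with $\Delta$ by a bootstrap test.

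The theory for this method assumes a fixed number of changes with sizes bounded away from zero, so that the first step finds them all. The disturbances that motivate the threshold need not be of this kind. They may be numerous, and some will be too small to be seen. A missed change biases the measured size of its neighbour, and Proposition \ref{prop1} shows that two irrelevant changes are enough to produce a false alarm with probability tending to one. If the positions are chosen by an adversary there is no remedy, because a jump of size $\Delta$ followed at once by one of size $\rho$ looks like a single relevant jump. Environmental disturbances, on the other hand, arrive at haphazard times. This leads to the question studied here:

\begin{quote}
\it If the changes have arbitrary sizes and occur at random times, how finely can the relevant ones be told from the irrelevant ones? Does one have to know how many irrelevant changes there are?
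\end{quote}

\noindent{\bf Our contribution } Let $m$ be the number of changes and $K$ the number of those that exceed a small fixed fraction of $\Delta$.

First, we determine the cost of the irrelevant changes for Gaussian errors in $C([0,1])$ (Theorem \ref{thm4}). Jumps of size at most $\Delta$ can be separated consistently from jumps of size at least $\Delta+\rho$ if and only if
\begin{equation}\label{lambda}
\lambda_n=\frac{4\sigma^2Km\log(2K)}{n\rho^2}
\end{equation}
tends to zero, where $\sigma^2$ is the largest pointwise variance of an error curve. If $1\ll K\ll m$ and $\lambda_n\to\lambda$, the minimax probability of an error converges to $1-e^{-\lambda}$. Thus there is no zero-one threshold, and the number of irrelevant changes enters polynomially. The lower bound holds even for a statistician who is given the list of all jumps.

Second, we construct an estimator $\hat S$ together with a resolution $\hat\rho$. With asymptotic probability at least $1-\alpha$, the set $\hat S$ reports only relevant changes and includes all those of size at least $\Delta+\hat\rho$. This guarantee is honest, that is, uniform in the jumps, and the number of small changes is unrestricted (Theorem \ref{thm2}). It follows from a finite sample inequality that holds for arbitrary errors (Theorem \ref{thm1}).

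Third, the certified resolution adapts to the signal (Theorem \ref{thm3}). For boundedly many changes it is of order $n^{-1/2}$. In the Gaussian regime above it satisfies
\begin{equation}\label{sharp}
\hat\rho^{\,2}\le(1+\epsilon)\,\frac{4\sigma^2Km\log K}{n\log\frac1{1-\alpha}}
\end{equation}
with probability tending to one, where $\epsilon>0$ can be prescribed. No honest procedure achieves this with a factor smaller than one, even if it knows $K$ and $m$. To our knowledge these results are new for real valued data as well.

\medskip

\noindent{\bf Related literature } Tests for one relevant change were developed by \cite{dw} and, in the sup-norm, by \cite{dka}; see \cite{bastian26} for a self-normalized version. Several relevant changes are treated by \citet[Remark 3.2]{dkv}, \cite{bbd} and \cite{caihu}. In these three works the number of changes is fixed and all of them are estimated consistently. \cite{bd25} allow a gradually varying mean, but their target is the deviation from a benchmark and not the size of a jump.

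Without a threshold, guarantees that tolerate undetectable changes are available from \cite{verzelen} and \cite{jang}. \cite{kutta} treat many closely spaced changes in a Banach space. These results certify that an interval contains a change, a statement which a small neighbour cannot make false. Random change points go back at least to \cite{yao}, and \cite{chan} obtains optimal localization probabilities in such a model. \cite{romano} detect abrupt changes on top of a random walk. None of these works classifies jumps by their size.

Several of our tools have known sources. Calibration by a statistic computed at placebo positions is used by \cite{ganong} and \cite{cwz} for an intervention at a known point. The comparison of a short with a long window is in the spirit of \cite{lepski}. \cite{low} showed that honest pointwise inference cannot adapt, and \cite{clm} showed that averaging the coverage over locations makes adaptation possible. Proposition \ref{prop1} is an instance of the failure of inference after model selection described by \cite{leeb}.

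\section{Relevant change points at random positions}\label{sec2}

We write $\|\cdot\|$ for the sup-norm on $C([0,1])$ and observe
\begin{equation}\label{model}
X_j=\mu+\sum_{i=1}^{m(\theta)}\delta_i\,\mathbf 1\{j>k_i\}+\epsilon_j,\qquad j=1,\dots,n .
\end{equation}
The function $\mu$ and the list of jumps $\theta=(\delta_1,\dots,\delta_{m(\theta)})$, with $\delta_i\in C([0,1])$, are deterministic and unknown. The positions $k_i$ are independent and uniformly distributed on $\{1,\dots,n\}$, and they are independent of the $C([0,1])$-valued errors. Everything may depend on $n$ except the threshold $\Delta$. The symbol $\p_\theta$ refers to the joint law of positions and errors. The target is
\[
\Srel=\{k_i:\ \|\delta_i\|>\Delta\}.
\]
We call a set $\hat S$ \emph{$(\rho,w)$-correct} if
\begin{itemize}
\item every point of $\hat S$ is within distance $w$ of $\Srel$, and
\item every $k_i$ with $\|\delta_i\|\ge\Delta+\rho$ is within distance $w$ of $\hat S$.
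\end{itemize}
The procedure takes a level $\alpha\in(0,1)$, an accuracy $\eta\in(0,1/4)$, a block length $g\in\N$ and a function $z:\N\to(0,\infty)$. The value $z(u)$ is a guess for the largest of $u$ normalized error sums. A wrong guess affects the resolution but not the level. There are two steps.

\medskip
\noindent{\bf Step 1:} We locate and count the large changes. Small ones are not sought.

\noindent{\bf Step 2:} For each window length we count the positions at which a jump, had it fallen there, might have been misjudged. We classify the large changes with the longest window for which such positions are rare.

\subsection{Locating the large changes}

Let $N=\lfloor n/g\rfloor$. For $b=1,\dots,N$ let $Y_b$ and $\bar\epsilon_b$ be the averages of $X_j$ and of $\epsilon_j$ over the block $(b-1)g<j\le bg$. The $i$th change lies in block $b_i=\lceil k_i/g\rceil$. Put
\[
d(b)=\|Y_{b+1}-Y_{b-1}\|,\qquad 2\le b\le N-1 .
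\]
As long as some remaining block has $d(b)>\Delta/4$, we select the first remaining block that maximizes $d$ and discard all blocks within distance $2$ of it, itself included. Let $\hat K$ be the number of selected blocks. Those with $d(b)>3\Delta/4$ are the \emph{candidates}.

\subsection{Certifying relevant change points}

Let $\hat K\ge1$ and define
\[
a=\lceil16/\eta^2\rceil,\qquad h_1=1,\qquad h_{\ell+1}=\lceil(1+\eta)h_\ell\rceil,\qquad \rho_\ell=\frac{z(\hat K)}{\sqrt{gh_\ell}} .
\]
A block $b$ is \emph{admissible} at scale $\ell$ if $ah_\ell+2\le b\le N-ah_\ell-1$. To such a block we attach four windows, a short and a long one on either side, through the means
\[
\hat\mu^\pm_h(b)=\frac1h\sum_{c=2}^{h+1}Y_{b\pm c},\qquad h\in\{h_\ell,ah_\ell\}.
\]
They yield two estimates of the size of a jump at $b$ and a measure of discrepancy:
\begin{gather*}
M_\ell(b)=\|\hat\mu^+_{h_\ell}(b)-\hat\mu^-_{h_\ell}(b)\|,\qquad
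\bar M_\ell(b)=\|\hat\mu^+_{ah_\ell}(b)-\hat\mu^-_{ah_\ell}(b)\|,\\
D_\ell(b)=\max_\pm\|\hat\mu^\pm_{h_\ell}(b)-\hat\mu^\pm_{ah_\ell}(b)\| .
\end{gather*}
The detector uses the long windows unless there is a sign that they are contaminated:
\begin{equation}\label{detector}
T_\ell(b)=\begin{cases}
\bar M_\ell(b)&\text{if } D_\ell(b)\le(1-2\eta)\rho_\ell\text{ and }\bar M_\ell(b)-\Delta\notin\big(\eta\rho_\ell,(1-\eta)\rho_\ell\big),\\
M_\ell(b)&\text{otherwise.}
\end{cases}
\end{equation}
We call $b$ \emph{quiet} at scale $\ell$ if it is admissible and one of the following conditions holds.
\begin{itemize}
\item[(Q1)] $D_\ell(b)\le(1-2\eta)\rho_\ell$ and $\bar M_\ell(b)\le\eta\rho_\ell$.
\item[(Q2)] $M_\ell(b)<\rho_\ell/2$, and in addition $D_\ell(b)>(1-2\eta)\rho_\ell$ or $\bar M_\ell(b)<(1-\eta)\rho_\ell$.
\end{itemize}
By Lemma \ref{lem2}, a jump inserted at a quiet block is classified correctly at resolution $\rho_\ell$. Let $U_\ell$ be the set of blocks in $\{1,\dots,N\}$ that lie within distance $1$ of a block in $\{1,\dots,N\}$ which fails to be quiet at scale $\ell$ or, if $\ell\ge2$, at scale $\ell-1$. With
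\[
F_\ell=\max_{\ell'\le\ell}\frac{|U_{\ell'}|}{N},\qquad e_\ell=\frac{3a\hat Kh_\ell}{N},\qquad p(u)=1-(1-\alpha)^{1/u},
\]
we choose the scale
\begin{equation}\label{scale}
\hat\ell=\max\big\{\ell:\ F_\ell+3e_\ell/\eta\le p(\hat K)\big\}.
\end{equation}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State \textbf{Compute} $\hat K$ and the candidates. If $\hat K=0$, \textbf{return} $\hat S=\emptyset$ and $\hat\rho=0$.
\State \textbf{Compute} $\hat\ell$ from \eqref{scale}. If no scale qualifies, \textbf{return} $\hat S=\emptyset$ and $\hat\rho=\infty$.
\State \textbf{Return} $\hat\rho=\rho_{\hat\ell}$ and the set $\hat S$ of all points $gb$ such that $b$ is a candidate, is admissible at scale $\hat\ell$ and satisfies $T_{\hat\ell}(b)>\Delta+\hat\rho/2$.
\end{algorithmic}
\caption{Relevant change points with a certified resolution}\label{alg}
\end{algorithm}

\begin{remark}\label{rem1}\leavevmode
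\begin{itemize}
\item[(a)] For small $\alpha$ the bound \eqref{sharp} is roughly proportional to $1/\alpha$. Splitting the level over all scales would therefore spoil the rate. The penalty $3e_\ell/\eta$ avoids this, as it confines $\hat\ell$ to two values that do not depend on where the tested changes fall.
\item[(b)] The level is an average over the positions, and it has to be. Suppose a procedure has false alarm probability at most $\alpha$ for \emph{every} placement of changes with spacing at least $L$. For the Gaussian errors of Section \ref{sec4} and $\rho\le\Delta$, Lemma \ref{lem4} gives a single jump of size $\Delta+\rho$ at any $k<n-L$ that is within total variation distance $\rho\sqrt L/(2\sigma)$ of two irrelevant jumps at $k$ and $k+L$. It is thus reported with probability at most $\alpha+\rho\sqrt L/(2\sigma)$. The resolution is then dictated by the assumed spacing, however simple the true signal is. For $L\asymp n/m^2$, the smallest gap between $m$ uniform points, it is at best of order $m/\sqrt n$.
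\end{itemize}
\end{remark}

\section{Finite sample properties}\label{sec3}

Fix $\kappa\in(0,\Delta/2]$; the algorithm does not use this constant. A change is \emph{major} if $\|\delta_i\|>\kappa$ and \emph{minor} otherwise, and $K(\theta)$ is the number of major changes. Let $\Omega$ be the event that
\begin{itemize}
\item[(i)] $3\le b_i\le N-2$ for every major change, and $|b_i-b_{i'}|\ge5$ for any two of them;
\item[(ii)] for every $b\le N$ we have $\|\bar\epsilon_b\|\le\Delta/16$, and the norms of the minor changes with $|b_i-b|\le1$ sum to at most $\Delta/8$.
\end{itemize}
This event only concerns fluctuations of the order of $\Delta$. The much finer fluctuations that decide the classification are controlled without any condition.

\begin{theorem}\label{thm1}
For every $n$ and $\theta$, every joint distribution of the errors and every choice of $\alpha,\eta,g,z$, the output of Algorithm \ref{alg} satisfies
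\[
\p_\theta\big(\Omega\cap\{\hat S\text{ is not }(\hat\rho,2g)\text{-correct}\}\big)\le\alpha .
\]
\end{theorem}

The numerical constants in Algorithm \ref{alg} were chosen for the asymptotic analysis. At the usual levels, the rule \eqref{scale} needs longer series than those in \cite{bbd} before it certifies anything, and we make no claim about performance on data of that length.

\section{Theoretical analysis}\label{sec4}

From now on $\gamma\in(0,1)$ is fixed and $\kappa=\gamma\Delta/20$. We consider the class
\[
\Theta_n=\Big\{\theta:\ K(\theta)^2\le n^{1-\gamma},\ \sum_{i\text{ minor}}\|\delta_i\|\le\Delta n^{1-\gamma}\Big\},
\]
which does not restrict $m(\theta)$, and the following assumptions.
\begin{itemize}
\item[{\bf(A1)}] $g\le n^{\gamma/2}$ and $\max_{b\le N}\|\bar\epsilon_b\|\to0$ in probability.
\item[{\bf(A2)}] The errors are $\phi$-mixing, with coefficients bounded uniformly in $n$ by a nonincreasing summable sequence $\phi(k)$.
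\item[{\bf(A3)}] The function $z$ is nondecreasing, unbounded and independent of $n$. For all $n,u\in\N$ and all intervals $J\subset\{1,\dots,n\}$,
\[
\p\Big(\Big\|\sum_{j\in J}\epsilon_j\Big\|>(1-3\eta)\,z(u)\sqrt{|J|}\Big)\le\frac{\alpha}{100\,u^{1+\eta}} .
\]
\end{itemize}
The level requires only the first of these. All proofs are in the appendix.

\begin{theorem}[honesty]\label{thm2}
Under (A1),
\[
\liminf_{n\to\infty}\inf_{\theta\in\Theta_n}\p_\theta\big(\hat S\text{ is }(\hat\rho,2g)\text{-correct}\big)\ge1-\alpha .
\]
\end{theorem}

Write $\beta=\log\frac1{1-\alpha}$, and let $m_\theta(\rho)=\sum_i\min\{1,\|\delta_i\|/\rho\}$ be the effective number of changes at resolution $\rho$.

\begin{theorem}[adaptation]\label{thm3}
Assume (A1)--(A3). Let $\theta=\theta_n\in\Theta_n$, and let $\rho=\rho^{(n)}>0$ satisfy $g\rho^2\to0$. Then $\p_\theta(\hat\rho\le\rho)\to1$ in each of the following cases.
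\begin{itemize}
\item[(i)] $K=K(\theta)\ge1$ and $K\,m_\theta(\rho)\,z(K)^2/(n\rho^2)\to0$.
\item[(ii)] $K(\theta)\le K$ and $m(\theta)\le m$ for integers with $K\to\infty$ and $K=o(m)$, and
\[
\limsup_{n\to\infty}\frac{2Km\,z(K)^2}{n\rho^2}<\frac{\beta}{1+\eta}.
\]
\end{itemize}
\end{theorem}

For the optimality statements we work under the following condition.
\begin{itemize}
\item[{\bf(G)}] The errors are independent copies of a centered Gaussian element of $C([0,1])$ whose law does not depend on $n$, and $\sigma^2=\max_t{\rm Var}(\epsilon_1(t))>0$.
\end{itemize}
Let $\mathcal C(K,m,\rho)$ be the set of all $\theta$ with $K(\theta)\le K$, $m(\theta)\le m$ and $\|\delta_i\|\notin(\Delta,\Delta+\rho)$ for every $i$. Define
\[
R_n(K,m,\rho)=\inf_{\tilde S}\sup_{\theta\in\mathcal C(K,m,\rho)}\p_\theta\big(d_H(\tilde S,\Srel)>w\big).
\]
The infimum extends over all estimators, and $d_H$ is the Hausdorff distance, set to $0$ if both sets are empty and to $\infty$ if exactly one is.

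\begin{theorem}[exact minimax risk]\label{thm4}
Assume (G). Let $K,m,\rho,w$ depend on $n$ with $1\le K\le m$, $m\ge2$, $Km\le n^{1-\gamma}$, $w/\log n\to\infty$ and $Kw/n\to0$. Define $\lambda_n$ by \eqref{lambda}.
\begin{itemize}
\item[(i)] $R_n(K,m,\rho)\to0$ if and only if $\lambda_n\to0$.
\item[(ii)] If $K\to\infty$, $K=o(m)$ and $\lambda_n\to\lambda\in[0,\infty]$, then
\[
\lim_{n\to\infty}R_n(K,m,\rho)=1-e^{-\lambda}.
\]
\end{itemize}
\end{theorem}

Finally, we show that random positions do not by themselves make the two-step method honest. If its segmentation returns one change $\hat k=n\hat s$, the method of \cite{bbd} reports it when $\sqrt n(\|\hat U\|_\infty-\hat s(1-\hat s)\Delta)>q^*$. Here $q^*$ is a bootstrap quantile and $\|\hat U\|_\infty$ is the supremum of a CUSUM process with $\hat U(k/n,\cdot)=n^{-1}(\sum_{j\le k}X_j-\frac kn\sum_{j\le n}X_j)$.

\begin{proposition}\label{prop1}
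Assume (G). Suppose that for every fixed $\theta=(\delta_1)$ with $\|\delta_1\|=\Delta$ there is a constant $Q$ such that, with probability tending to one, the segmentation returns exactly one change, $|\hat k-k_1|\le n^{1/4}$ and $q^*\le Q$. Then the probability of reporting a relevant change, maximized over all $\theta\in\Theta_n$ that consist of two irrelevant changes, tends to one.
\end{proposition}

The hypothesis only asks that segmentation and bootstrap work for a single change. The conclusion does not contradict the results of \cite{bbd}, which keep all jumps bounded away from zero.

\begin{remark}\label{rem2}\leavevmode
\begin{itemize}
\item[(a)] The limit in Theorem \ref{thm4} has the following interpretation. Among $K$ relevant jumps, the noise makes some look as if a part of height $\rho$ had been displaced by up to $L=2\sigma^2\log K/\rho^2$ observations. A jump of size $\Delta$ with a neighbour of size $\rho$ within distance $L$ cannot be told from these. The number of such pairs is approximately Poisson with mean $2LKm/n\approx\lambda$.
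\item[(b)] Under (G), the Borell--TIS inequality \citep[Theorem 2.1.1]{adler}, applied to the process $\pm\epsilon_1(t)$, states that $\p(\|\epsilon_1\|>\E\|\epsilon_1\|+\sigma x)\le e^{-x^2/2}$ for $x>0$. Normalized error sums have the law of $\epsilon_1$. Hence (A1) holds if $\log n\ll g\le n^{\gamma/2}$, and (A3) holds for
\begin{equation}\label{zgauss}
z(u)=\frac{\E\|\epsilon_1\|+\sigma\sqrt{2\log(100\,u^{1+\eta}/\alpha)}}{1-3\eta}.
\end{equation}
With $g=\lceil\log^2n\rceil$, Theorem \ref{thm3}(ii) gives \eqref{sharp} whenever $1+\epsilon>(1+\eta)^2/(1-3\eta)^2$. Conversely, an honest procedure with $\hat\rho\le\rho$ with probability tending to one, uniformly on $\mathcal C(K,m,\rho)$, shows that $\limsup R_n\le\alpha$. By Theorem \ref{thm4} this forces $\lambda\le\beta$, so the constant in \eqref{sharp} is optimal.
\item[(c)] If $\E\|\sum_{j\in J}\epsilon_j\|^q\le C|J|^{q/2}$ for some $q\ge2$, a large multiple of $u^{(1+\eta)/q}$ satisfies (A3), and the second part of (A1) holds when $g^{1+q/2}/n\to\infty$. For sub-Gaussian sums one can take a large multiple of $\sqrt{\log(2u)}$. The multiple need not be known. Run the algorithm with level $2^{-r}\alpha$ and multiple $2^r$ for $r=1,2,\dots$ and keep the run with the smallest $\hat\rho$. As $\Omega$ does not depend on $r$, Theorem \ref{thm1} persists, and (A3) holds for some fixed $r$.
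\item[(d)] If the minor changes have total size $V$, then $m_\theta(\rho)\le K+V/\rho$. For bounded $K$, Theorem \ref{thm3}(i) therefore gives $\hat\rho=O_\p(n^{-1/2}+(V/n)^{1/3})$ whatever their number, provided that this rate is $o(g^{-1/2})$.
\end{itemize}
\end{remark}

\section{Appendix}\label{sec5}

The letter $C$ denotes constants that may depend on $\alpha,\eta,\gamma$ and $\phi$. We repeatedly use that $\p(b_i=b)\le g/n\le1/N$ for every $b$, and the following consequence of the definitions.

\begin{itemize}
\item[{\bf(L)}] Let $b$ be admissible at scale $\ell$. The $i$th change adds to each of the four means at $b$ a multiple of $\delta_i$ with a factor in $[0,1]$. If $|b_i-b|\le1$, the factor is $0$ on the left and $1$ on the right. If $|b_i-b|\ge ah_\ell+2$, the four factors coincide, so the change has no effect on $M_\ell(b)$, $\bar M_\ell(b)$ and $D_\ell(b)$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm1}}

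Let $I=\{i:\|\delta_i\|>\Delta/2\}$. The \emph{background} is the sequence
\[
X_j^\circ=X_j-\sum_{i\in I}\delta_i\mathbf 1\{j>k_i\},
\]
which is independent of $(k_i)_{i\in I}$. Let $\hat K^\circ$ be the count obtained by applying Step 1 to $X^\circ$.

\begin{lemma}\label{lem1}
On $\Omega$ we have $\hat K=|I|+\hat K^\circ\le K(\theta)$. Every candidate is within distance $1$ of $b_i$ for exactly one $i\in I$, and every relevant change has a candidate within distance $1$ of its block.
\end{lemma}

\begin{proof}
The $i$th change contributes to $Y_{b+1}-Y_{b-1}$ with a factor in $[0,1]$, which is $1$ if $b=b_i$ and $0$ if $|b-b_i|\ge2$. On $\Omega$ the errors and the minor changes together contribute at most $\Delta/4$ in norm. So $d(b)>\Delta/4$ is possible only in the triples $\{b_i-1,b_i,b_i+1\}$ of major changes, and the maximum of $d$ over such a triple differs from $\|\delta_i\|$ by at most $\Delta/4$.

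Different triples are at distance at least $3$. A selection therefore discards its own triple and touches no other. It follows that one maximizer is selected from each triple whose maximum exceeds $\Delta/4$, and nothing else is selected. This gives $\hat K\le K(\theta)$ and the claims on candidates. The same description applies to $X^\circ$. There the triples with $i\in I$, each of which contributes one to $\hat K$, contribute nothing, and the other triples are unchanged.
\end{proof}

\begin{lemma}\label{lem2}
Let $b$ be quiet at scale $\ell$ for some sequence. Keeping $\rho_\ell$ fixed, add a jump $\delta$ in a block within distance $1$ of $b$. For the new sequence, $T_\ell(b)<\Delta+\rho_\ell/2$ if $\|\delta\|\le\Delta$, and $T_\ell(b)>\Delta+\rho_\ell/2$ if $\|\delta\|\ge\Delta+\rho_\ell$.
\end{lemma}

\begin{proof}
Write $M,\bar M,D$ for the statistics before the addition and $M',\bar M',D'$ for those after it. By (L), $D'=D$, $|M'-\|\delta\||\le M$ and $|\bar M'-\|\delta\||\le\bar M$.

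Under (Q1) we get $\bar M'\le\Delta+\eta\rho_\ell$ in the first case and $\bar M'\ge\Delta+(1-\eta)\rho_\ell$ in the second. So the detector equals $\bar M'$ and the claim holds.

Under (Q2) the claim is clear if the detector uses $M'$. If it uses $\bar M'$, then $D\le(1-2\eta)\rho_\ell$ and hence $\bar M<(1-\eta)\rho_\ell$. This gives $\bar M'<\Delta+(1-\eta)\rho_\ell$ in the first case and $\bar M'>\Delta+\eta\rho_\ell$ in the second. Since $\bar M'-\Delta\notin(\eta\rho_\ell,(1-\eta)\rho_\ell)$, these bounds improve to $\bar M'\le\Delta+\eta\rho_\ell$ and $\bar M'\ge\Delta+(1-\eta)\rho_\ell$.
\end{proof}

We turn to the theorem. If $I=\emptyset$, then $\hat S=\emptyset$ on $\Omega$, which is correct for every $\hat\rho\ge0$. So let $I\ne\emptyset$ and put $u=|I|+\hat K^\circ$. Define $\rho_\ell$ and $e_\ell$ with $u$ in place of $\hat K$; by Lemma \ref{lem1} this makes no difference on $\Omega$. Let $U_\ell^\circ$ and $F_\ell^\circ$ be computed from $X^\circ$ with these $\rho_\ell$, and let
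\[
\ell^\circ=\max\{\ell:\ F^\circ_\ell+(3/\eta-1)e_\ell\le p(u)\}
\]
if this set is not empty. All these quantities are functions of $X^\circ$.

Suppose that $\Omega$ occurs. If $\hat\ell$ does not exist, the output $(\emptyset,\infty)$ is correct, so suppose that it exists. By (L), the sets $U_\ell$ and $U_\ell^\circ$ differ only in blocks within distance $ah_\ell+2$ of some $b_i$ with $i\in I$. There are at most $|I|(2ah_\ell+5)\le Ne_\ell$ such blocks, so $|F_\ell-F^\circ_\ell|\le e_\ell$ for all $\ell$. Hence $\ell^\circ$ exists and $\hat\ell\le\ell^\circ$. If $\ell^\circ\ge2$, then
\[
F_{\ell^\circ-1}+\frac3\eta e_{\ell^\circ-1}\le F^\circ_{\ell^\circ}+\frac{3/\eta+1}{1+\eta}\,e_{\ell^\circ}\le F^\circ_{\ell^\circ}+\Big(\frac3\eta-1\Big)e_{\ell^\circ}\le p(u).
\]
Consequently
\begin{equation}\label{two}
\hat\ell\in\{\ell^\circ-1,\ell^\circ\}.
\end{equation}

Now condition only on a value of $X^\circ$ for which $\ell^\circ$ exists. Let $G$ be the event that $b_i\notin U^\circ_{\ell^\circ}$ for all $i\in I$ and $|b_i-b_{i'}|>ah_{\ell^\circ}+2$ for all distinct $i,i'\in I$. Reveal the positions $k_i$, $i\in I$, one at a time. Each has to avoid at most $N(F^\circ_{\ell^\circ}+e_{\ell^\circ})\le Np(u)$ blocks. As $|I|\le u$,
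\[
\p_\theta(G\mid X^\circ)\ge(1-p(u))^{|I|}\ge1-\alpha .
\]
It remains to check that the output is correct on $\Omega\cap G$ when $\hat\ell$ exists. Let $b$ be a candidate, with $|b-b_i|\le1$ and $i\in I$. By \eqref{two} and the definition of $U^\circ_{\ell^\circ}$, the block $b$ is quiet for $X^\circ$ at scale $\hat\ell$. By (L), the other changes in $I$ do not affect $T_{\hat\ell}(b)$. Lemma \ref{lem2} shows that $gb\notin\hat S$ if $\|\delta_i\|\le\Delta$ and $gb\in\hat S$ if $\|\delta_i\|\ge\Delta+\hat\rho$. Since $|gb-k_i|\le2g$ and every relevant change has a candidate, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm2}}

By Theorem \ref{thm1} it suffices to show
\begin{equation}\label{omega}
\sup_{\theta\in\Theta_n}\p_\theta(\Omega^c)\to0 .
\end{equation}
Part (i) of $\Omega$ fails with probability at most $(5K(\theta)+9K(\theta)^2)g/n\le14n^{-\gamma/2}$. The condition on the errors is covered by (A1). For fixed $b$, the sum $\Sigma_b=\sum_{i\text{ minor}}\|\delta_i\|\mathbf 1\{|b_i-b|\le1\}$ has independent terms in $[0,\kappa]$ and mean at most $\nu=3\Delta n^{-\gamma/2}$. Chernoff's bound $\p(\Sigma_b\ge x)\le(e\nu/x)^{x/\kappa}$, valid for $x>\nu$, gives
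\[
\p_\theta(\Sigma_b>\Delta/8)\le(24e\,n^{-\gamma/2})^{5/(2\gamma)}=Cn^{-5/4}.
\]
A union bound over $b\le n$ proves \eqref{omega}. \qed

\subsection{Proof of Theorem \ref{thm3}}

By \eqref{omega} and Lemma \ref{lem1} we may assume $\hat K\le K$, and $\hat K=0$ gives $\hat\rho=0$. For each $u\in\{1,\dots,K\}$ consider Step 2 with the deterministic value $u$ in place of $\hat K$, and let $\ell_u$ be the smallest $\ell$ with $\rho_\ell\le\rho$. It suffices to show that, with probability tending to one,
\begin{equation}\label{goal}
F_{\ell_u}+3e_{\ell_u}/\eta\le p(u)\qquad\text{for all }u\le K .
\end{equation}
Since $g\rho^2\to0$, we have $\ell_u\ge2$ for all $u$ once $n$ is large. From $\rho_{\ell_u-1}>\rho$ and $h_{\ell+1}\le\min\{2h_\ell,(1+\eta)h_\ell+1\}$ we obtain, for $\ell\le\ell_u$,
\[
\rho_\ell\ge\rho/2,\qquad h_\ell\le h^*:=(1+\eta)\frac{z(K)^2}{g\rho^2}+1 .
\]
Note that $h^*\to\infty$. In case (i) we have $m_\theta(\rho)\ge K$ as soon as $\rho\le\kappa$, and
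\begin{equation}\label{casei}
m_\theta(\rho)h^*/N=o(1/K).
\end{equation}
In case (ii) there is a $\beta'<\beta$ such that, for large $n$,
\begin{equation}\label{caseii}
m(2h^*+5)/N\le\beta'/K .
\end{equation}
In both cases $K^2h^*/N\to0$.

\subsubsection{The contribution of the errors}

Call an admissible block \emph{$(u,\ell)$-noisy} if $\|\sum_{j\in J}\epsilon_j\|>(1-3\eta)z(u)\sqrt{|J|}$ for the index set $J$ of one of its four windows at scale $\ell$. Put $t_u=\alpha/(25u^{1+\eta/2})$.

\begin{lemma}\label{lem3}
With probability tending to one there are at most $2Nt_u$ blocks that are $(u,\ell)$-noisy, simultaneously for all $u\le K$ and all $\ell$ with $h_\ell\le h^*$.
\end{lemma}

\begin{proof}
By (A3) a block is noisy with probability at most $\pi_u=\alpha/(25u^{1+\eta})\le t_u$. This event depends only on the errors in blocks within distance $ah_\ell+1$. The covariance of two such indicators is always at most $\pi_u$. By (A2) it is at most $\pi_u\phi(k)$ if the blocks are at distance $2ah_\ell+2+k$ with $k\ge1$. The number of noisy blocks thus has variance at most $CN\pi_uh_\ell$. By Chebyshev's inequality it exceeds $2Nt_u$ with probability at most $C\pi_uh_\ell/(Nt_u^2)\le Cuh_\ell/N$. As $h_\ell$ grows geometrically, the sum of these bounds is at most $CK^2h^*/N\to0$.
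\end{proof}

We work on this event. A block that is not quiet at one of the scales $\ell-1$ and $\ell$ puts at most three blocks into $U_\ell$. Since $p(u)\ge\alpha/u$, noisy blocks contribute at most
\begin{equation}\label{noise}
12t_u\le\tfrac12\,u^{-\eta/2}p(u)
\end{equation}
to $|U_\ell|/N$. If $b$ is admissible and not noisy, the error means have norm at most $(1-3\eta)\rho_\ell$ in the short windows and at most $\rho_\ell/\sqrt a\le\eta\rho_\ell/4$ in the long ones. By (L) such a block satisfies (Q1) whenever
\begin{equation}\label{small}
\sum_{i:\,|b_i-b|\le ah_\ell+1}\|\delta_i\|\le\eta\rho_\ell/2 .
\end{equation}

\subsubsection{Proof of part (i)}

Let $\ell\le\ell_u$. If \eqref{small} fails, the sum in it exceeds $\eta\rho/4$, and so
\[
\sum_{i:\,|b_i-b|\le ah_\ell+1}\min\{1,\|\delta_i\|/\rho\}\ge\eta/4 .
\]
Summing over $b$ shows that this happens for at most $(4/\eta)(2ah_\ell+3)m_\theta(\rho)$ blocks. At most $2ah_\ell+2$ blocks are not admissible. By \eqref{noise} and \eqref{casei}, uniformly in $u\le K$,
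\[
F_{\ell_u}+3e_{\ell_u}/\eta\le p(u)/2+Cm_\theta(\rho)h^*/N=p(u)/2+o(1/K).
\]
As $p(u)\ge\alpha/K$, this proves \eqref{goal}. \qed

\subsubsection{Proof of part (ii)}

Condition \eqref{small} fails for at most $m(2ah^*+3)=O(N/K)$ blocks. The left side of \eqref{goal} is therefore at most $p(u)/2+O(1/K)$, which settles all $u\le\sqrt K$.

Let $u>\sqrt K$. Call a block $b'$ \emph{exceptional} if there is a scale $\ell'$ with $h_{\ell'}\le h^*$ at which $b'$ is admissible, some change has $|b_i-b'|\le ah_{\ell'}+1$, and one of the four windows satisfies
\[
\Big\|\sum_{j\in J}\epsilon_j\Big\|>\frac\eta8\,z(\lceil\sqrt K\rceil)\sqrt{|J|}.
\]
This notion does not depend on $u$. By (A3) and since $z$ is unbounded, the displayed event has probability $o(1)$ uniformly in $J$. Positions and errors are independent, so the expected number of exceptional blocks is at most
\[
o(1)\sum_{\ell':\,h_{\ell'}\le h^*}m(2ah_{\ell'}+3)=o(mh^*)=o(N/K).
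\]
We claim that every $b\in U_\ell$ with $\ell\le\ell_u$ has one of the following properties:
\begin{itemize}
\item[(a)] it is within distance $ah^*+3$ of $1$ or of $N$;
\item[(b)] it is within distance $1$ of a block that is $(u,\ell)$-noisy or $(u,\ell-1)$-noisy;
\item[(c)] $|b_i-b|\le h^*+2$ for some $i$;
\item[(d)] $|b_i-b|\le ah^*+2$ for two different $i$;
\item[(e)] it is within distance $1$ of an exceptional block.
\end{itemize}
Suppose that none holds, and let $|b'-b|\le1$ and $\ell'\in\{\ell-1,\ell\}$ with $\ell'\ge1$. Then $b'$ is admissible and not noisy at scale $\ell'$. If no change lies within distance $ah_{\ell'}+1$ of $b'$, then \eqref{small} gives (Q1).

Otherwise exactly one change does, and it lies beyond the short windows. Since $b'$ is not exceptional, all four error means have norm at most $\eta\rho_{\ell'}/8$. Thus $M_{\ell'}(b')\le\eta\rho_{\ell'}/4$, and on the side without the change the short and the long mean differ by at most $\eta\rho_{\ell'}/4$. If $D_{\ell'}(b')\le(1-2\eta)\rho_{\ell'}$, the triangle inequality gives
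\[
\bar M_{\ell'}(b')\le M_{\ell'}(b')+\eta\rho_{\ell'}/4+D_{\ell'}(b')<(1-\eta)\rho_{\ell'} .
\]
So (Q2) holds. In either case $b'$ is quiet, whence $b\notin U_\ell$, and the claim follows.

The proportion of blocks is $O(h^*/N)=o(1/K)$ for (a), is bounded by \eqref{noise} for (b), and is at most $\beta'/K$ for (c) by \eqref{caseii}. For (d) its expectation is at most $(m(2ah^*+5)/N)^2=O(K^{-2})$, and for (e) it is $o_\p(1/K)$. Only (b) depends on $u$ and $\ell$. Finally $e_{\ell_u}\le3aKh^*/N=O(1/m)=o(1/K)$. Uniformly in $\sqrt K<u\le K$ we obtain
\[
F_{\ell_u}+3e_{\ell_u}/\eta\le K^{-\eta/4}p(u)+\frac{\beta'+o_\p(1)}K .
\]
Since $p(u)\ge p(K)=(\beta+o(1))/K$, this proves \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{thm4}}

The classes are nested, so $R_n(K,m,\rho)$ is nondecreasing in $K$ and $m$ and nonincreasing in $\rho$. Also $\mathcal C(K,m,\rho)\subset\Theta_n$, because $K^2\le Km\le n^{1-\gamma}$ and $\kappa m\le\Delta n^{1-\gamma}$.

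\subsubsection{Upper bounds}

Let $\lambda_n\to\lambda<\infty$. Replacing $\rho$ by $\min\{\rho,n^{-\gamma/4}\}$ does not decrease $R_n$ and does not alter $\lambda$, so we assume $\rho\le n^{-\gamma/4}$. Apply Algorithm \ref{alg} with $g=\lfloor\min\{w/2,\log^2n\}\rfloor$ and with $z$ from \eqref{zgauss}. Then (A1)--(A3) hold and $g\rho^2\to0$. For $\theta\in\mathcal C(K,m,\rho)$, a $(\hat\rho,2g)$-correct set with $\hat\rho\le\rho$ satisfies $d_H(\hat S,\Srel)\le w$. By Theorem \ref{thm2}, $\limsup R_n\le\alpha$ therefore follows once $\p_{\theta_n}(\hat\rho\le\rho)\to1$ for every sequence $\theta_n\in\mathcal C(K,m,\rho)$.

If $\lambda=0$, this holds for every $\alpha$ by Theorem \ref{thm3}(i), because $z(K)^2=O(\log(2K))$; when $K(\theta_n)=0$ we have $\hat\rho=0$ on $\Omega$. Hence $R_n\to0$.

In the setting of part (ii) take any $\alpha\in(1-e^{-\lambda},1)$, so that $\beta>\lambda$. Then
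\[
\frac{2Km\,z(K)^2}{n\rho^2}\to\frac{\lambda(1+\eta)}{(1-3\eta)^2}<\frac\beta{1+\eta}
\]
for small $\eta$, and Theorem \ref{thm3}(ii) applies. Hence $\limsup R_n\le1-e^{-\lambda}$.

\subsubsection{Lower bounds}

Let $t^*$ be a point of maximal variance and $f(t)={\rm Cov}(\epsilon_1(t),\epsilon_1(t^*))/\sigma^2$. Then $f\in C([0,1])$ and $\|f\|=f(t^*)=1$. All jumps below are multiples of $f$, and $\mu=0$.

\begin{lemma}\label{lem4}
Let $P$ and $P'$ be the laws of $(x_jf+\epsilon_j)_{j\le n}$ and $(x_j'f+\epsilon_j)_{j\le n}$ for real $x_j,x'_j$, and let $v=\sum_j(x_j-x_j')^2/\sigma^2$. Under $P$, the variable $\log(dP/dP')$ is $\mathcal N(v/2,v)$-distributed. In particular, for every event $A$,
\[
|P(A)-P'(A)|\le\sqrt v/2,\qquad P(A)\le e^{v/2}P'(A)^{1/2}.
\]
\end{lemma}

\begin{proof}
The process $X_j-X_j(t^*)f=\epsilon_j-\epsilon_j(t^*)f$ has the same law under $P$ and $P'$. It is uncorrelated with $X_j(t^*)$ and hence independent of it. So the likelihood ratio is that of the independent normal variables $X_j(t^*)$. The two bounds follow from Pinsker's and the Cauchy--Schwarz inequality.
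\end{proof}

\begin{lemma}\label{lem5}
Let $K\to\infty$, $M\to\infty$, $KM\le n^{1-\gamma}$ and $Kw/n\to0$. Let $\rho^2=4\sigma^2KM\log K/(\lambda n)$ for a fixed $\lambda\in(0,\infty)$. Then $\liminf R_n(K,K+M,\rho)\ge1-e^{-\lambda}$.
\end{lemma}

\begin{proof}
Fix $\zeta\in(0,1)$. Let $\theta$ consist of $K_1=\lceil\zeta K\rceil$ relevant jumps $(\Delta+\rho)f$, of $K_0=K-K_1$ \emph{borderline} jumps $\Delta f$ and of $M$ jumps $\rho f$. As $\rho\to0$, the last ones are minor and $\theta\in\mathcal C(K,K+M,\rho)$ for large $n$. Put
\[
L=\Big\lfloor(1-\zeta)\frac{2\sigma^2\log K}{\rho^2}\Big\rfloor=\Big\lfloor\frac{(1-\zeta)\lambda n}{2KM}\Big\rfloor .
\]
Then $L\to\infty$, $KL/n\to0$ and $K_0M(2L+1)/n\to(1-\zeta)^2\lambda$. Let $B$ be the event that some minor change is within distance $L$ of some borderline change. Given an estimator $\tilde S$, let $A=\{d_H(\tilde S,\Srel)\le w\}$. We show that
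\begin{equation}\label{lower}
\limsup_{n\to\infty}\p_\theta(B^c)\le e^{-(1-\zeta)^2\lambda},\qquad\sup_{\tilde S}\p_\theta(A\cap B)\to0 .
\end{equation}
Letting $\zeta\to0$ then proves the lemma.

Let $W$ be the number of points of $\{1,\dots,n\}$ within distance $L$ of a borderline change. Then $W\le K_0(2L+1)$ and
\[
\E W\ge(n-2L)\Big(1-\Big(1-\frac{2L+1}n\Big)^{K_0}\Big)=(1-o(1))K_0(2L+1).
\]
So $W/(K_0(2L+1))\to1$ in probability, and $\p_\theta(B^c)=\E(1-W/n)^M\le\E e^{-MW/n}$ gives the first claim in \eqref{lower}.

For the second, label the changes so that the first is borderline and the second is minor. By symmetry,
\begin{equation}\label{union}
\p_\theta(A\cap B)\le K_0M\,\p_\theta(A,\ |k_1-k_2|\le L).
\end{equation}
Condition on all positions, with $|k_1-k_2|\le L$. Let $P$ be the law of the data, and let $P'$ be their law after $k_2$ has been moved to $k_1$. In Lemma \ref{lem4} we have $v\le2(1-\zeta)\log K$. By Chebyshev's inequality, $dP/dP'$ exceeds $K^{1-\zeta/2}$ with $P$-probability at most $8/(\zeta^2\log K)$. Hence
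\begin{equation}\label{tilt}
P(A)\le K^{1-\zeta/2}P'(A)+\frac8{\zeta^2\log K},
\end{equation}
where on both sides $A$ refers to the positions of the original $K_1$ relevant changes.

Averaged over all positions other than $k_2$, the law $P'$ is that of the list $\theta'$ in which the first two jumps are merged. This list has $K_1+1$ identical relevant jumps. Let $I'$ be their index set, with the merged one labelled $1$. For $i\in I'$ consider
\[
A_i=\big\{d_H\big(\tilde S,\{k_{i'}:i'\in I'\setminus\{i\}\}\big)\le w\big\}\cap\big\{|k_i-k_{i'}|>2w\text{ for all }i'\in I'\setminus\{i\}\big\}.
\]
On $A_i$, the $i$th change is the only relevant one without a point of $\tilde S$ within distance $w$. So these events are disjoint. By symmetry they have the same probability under $\p_{\theta'}$, and thus $\p_{\theta'}(A_1)\le1/(\zeta K)$.

The second event in the definition of $A_1$ concerns only positions other than $k_2$ and fails with probability at most $K(4w+1)/n$. We use \eqref{tilt} where it holds and the bound $P(A)\le1$ where it fails. Given the other positions, $|k_1-k_2|\le L$ has probability at most $(2L+1)/n$. So \eqref{union} yields
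\[
\p_\theta(A\cap B)\le\frac{K_0M(2L+1)}n\Big(\frac{K^{-\zeta/2}}\zeta+\frac8{\zeta^2\log K}+\frac{K(4w+1)}n\Big)\to0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem6}
Let $2\le m\le n^{1-\gamma}$ and $\rho^2=\sigma^2m/(cn)$ for a fixed $c\in(0,1/2]$. Then $R_n(1,m,\rho)\ge c/256$ for large $n$.
\end{lemma}

\begin{proof}
Let $\theta$ consist of a first jump $\Delta f$ and $m-1$ jumps $\rho f$. Let $\theta'$ consist of a first jump $(\Delta+\rho)f$ and $m-2$ jumps $\rho f$. Both lie in $\mathcal C(1,m,\rho)$ for large $n$. Put $A=\{\tilde S\ne\emptyset\}$ and $L=\lfloor cn/(16m)\rfloor\to\infty$.

For $i\ge2$ let $B_i$ be the event that the $i$th change is the only minor one within distance $L$ of $k_1$. These events are disjoint. Given the other positions, $|k_i-k_1|\le L$ has probability at least $L/n$. Moving such a $k_i$ to $k_1$ changes the conditional probability of $A$ by at most $1/8$, by Lemma \ref{lem4} with $v\le1/16$. One of the other minor changes is within distance $L$ of $k_1$ with probability at most $3Lm/n\le1/8$. Therefore
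\[
\p_\theta(A)\ge\sum_{i=2}^m\p_\theta(A\cap B_i)\ge\frac{(m-1)L}n\Big(\p_{\theta'}(A)-\frac14\Big).
\]
For large $n$ we have $(m-1)L/n\ge c/64$. So either $\p_{\theta'}(A^c)\ge1/2$ or $\p_\theta(A)\ge c/256$, and in both events the estimator errs.
\end{proof}

For the lower bound in part (ii), let $0<\lambda'<\lambda$ and apply Lemma \ref{lem5} with $M=m-K$ and $\lambda'$. The resolution in that lemma eventually exceeds the given $\rho$. So $\liminf R_n(K,m,\rho)\ge1-e^{-\lambda'}$, and we let $\lambda'\uparrow\lambda$.

For the necessity in part (i), suppose that $\lambda_n\ge c_0>0$ along a subsequence. Passing to a further subsequence, either $K\to\infty$ or $K$ is bounded. In the first case apply Lemma \ref{lem5} with $\lfloor K/2\rfloor$ in place of $K$, with $M=m-\lfloor K/2\rfloor\ge m/2$ and with $\lambda=c_0/5$. In the second case apply Lemma \ref{lem6} with a sufficiently small $c$. In both cases the resolution in the lemma eventually exceeds $\rho$, so $R_n(K,m,\rho)$ does not tend to zero. \qed

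\subsection{Proof of Proposition \ref{prop1}}

Fix $c>0$ and let $\theta_n=(\Delta f,cf/\sqrt n)$. For large $n$ it lies in $\Theta_n$ and both changes are irrelevant. Conditionally on the positions, Lemma \ref{lem4} with $v\le c^2/\sigma^2$ compares $\theta_n$ with $(\Delta f)$. By its last bound and Jensen's inequality, the three properties in the hypothesis also hold with probability tending to one under $\theta_n$, with a constant $Q$ that does not depend on $c$.

Let $s_i=k_i/n$ and $H(s,s')=\min\{s,s'\}-ss'$. A jump $\delta$ at $k_i$ contributes $-H(k/n,s_i)\delta$ to $\hat U(k/n,\cdot)$. Evaluating $\hat U$ at $(\hat s,t^*)$ and using $|\hat s-s_1|\le n^{-3/4}$, we get
\[
\sqrt n\big(\|\hat U\|_\infty-\hat s(1-\hat s)\Delta\big)\ge cH(s_1,s_2)-Z_n-o(1),
\]
where
\[
Z_n=\frac1{\sqrt n}\max_{k\le n}\Big|\sum_{j\le k}\epsilon_j(t^*)-\frac kn\sum_{j\le n}\epsilon_j(t^*)\Big| .
\]
The sequence $Z_n$ is tight by Kolmogorov's inequality and does not depend on $c$, while $H(s_1,s_2)$ converges in distribution to a strictly positive variable. The limit inferior of the false alarm probability under $\theta_n$ is thus at least $\liminf_n\p(cH(s_1,s_2)>Q+Z_n+1)$, which tends to one as $c\to\infty$. \qed

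\end{document}
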